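# Space Bounds for Multidimensional Variance over Data Stream Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the memory needed to estimate, with relative error $\epsilon$, the variance of the last $N$ elements of a stream of $d$-dimensional integer vectors. For scalars, Babcock, Datar, Motwani, and O'Callaghan gave a bound proportional to $1/\epsilon^2$, which Zhang and Guan reduced to $1/\epsilon$. We show that every exponent between 1 and 2 is the true one in some dimension. Suppose that $d$ and the coordinates are polynomially bounded in $N$, and that $\epsilon$ lies between $N^{-1/10}$ and a small constant. Then $\Theta(\frac1\epsilon\log N\,(\log N+\min\{\sqrt d,\frac1\epsilon\}))$ bits are necessary and sufficient for constant failure probability per query. For deterministic algorithms the answer is $\Theta(\frac1\epsilon\log N\,(\log N+d))$ bits, and we give tight bounds for all failure probabilities in between. For coordinates as large as $R\le 2^{N^{1/10}}$, our bounds are within a factor $O(\sqrt{\log(2+\log_N R)})$ of each other.

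## 1. INTRODUCTION

An algorithm in the *sliding window model* reads a stream once and answers questions about its $N$ newest elements, using far less memory than the window occupies. Datar, Gionis, Indyk, and Motwani [7] introduced exponential histograms for sums and related functions in this model. Babcock, Datar, Motwani, and O'Callaghan [3] extended the method to the variance of a stream of numbers, using $O(\frac1{\epsilon^2}\log N)$ words. They asked whether the lower bound of $\Omega(\frac1\epsilon\log N)$ words could be reached, and Zhang and Guan [14] reached it.

Babcock et al. connect variance to clustering by viewing it as the cost of a single cluster under squared distances, on the line. In this paper we remove the restriction to the line and ask how much of the improvement from $1/\epsilon^2$ to $1/\epsilon$ survives. Up to normalization, the variance of a set of vectors is its 1-means cost and the trace of its covariance matrix. For bit vectors it is the average pairwise Hamming distance.

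Treating each coordinate separately takes $O(\frac d\epsilon\log^2N)$ bits for polynomially bounded data, and a random projection replaces $d$ by $1/\epsilon^2$. The known lower-bound arguments give $\Omega(\frac1\epsilon\log^2N)$ bits from counting, and about $\min\{d,1/\epsilon^2\}$ words from estimating one distance. At $d=1/\epsilon$, for example, the exponent of $1/\epsilon$ is again known only to lie between 1 and 2.

We prove that it is $3/2$. In general, the dimension costs $\frac1\epsilon\min\{\sqrt d,\frac1\epsilon\}\log N$ bits with randomization and $\frac d\epsilon\log N$ bits without it. For coordinates bounded by a large number $R$, the factor $\log N$ in this part of the lower bound becomes the geometric mean $\sqrt{\log N\log NR}$. Our algorithms show that it cannot be raised to $\log NR$, the factor that governs the number of buckets in [3].

To meet the lower bound, an algorithm can spend only a constant number of bits, on average, on each coordinate of each stored vector. It must therefore round its vectors repeatedly, and every rounding perturbs all later variance updates. Our main algorithmic contribution is a rounding schedule under which these perturbations have a small sum.

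### 1.1 Related Work

The closest results are those of [3] and [14]. We use the combination rule of the former and the merging condition of the latter, which is also related to smooth histograms [5]. The other question of [3], on $k$-median in polylogarithmic space, was answered with randomization by Braverman, Lang, Levin, and Monemizadeh [4].

Our lower bound has three terms. The first adapts the counting argument of [7]; see also [8]. The third adapts the augmented indexing arguments for norm estimation of Kane, Nelson, and Woodruff [11] and Jayram and Woodruff [10]. The second is new. It hides many inner-product problems in one input and queries one of them, a plan that Andoni et al. [2] used for cut sketches.

Our randomized algorithm uses the idea behind the *difference estimators* of Woodruff and Zhou [13]: write the answer as a telescoping sum, and sketch smaller terms with fewer rows. Feng, Swartworth, and Woodruff [8] combine this idea with rounded sketches for frequency moments. We also use Welford's update [12], random sign projections [1, 6], and the classical device of rounding to a randomly shifted grid. Coding a vector by its displacement from one already decoded appears, for instance, in Indyk and Wagner [9].

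### 1.2 Model and Summary of Results

Elements belong to $\{-R,\dots,R\}^d$ for an integer $R\ge1$. The stream does not depend on the algorithm's random choices. Norms are Euclidean for vectors and Frobenius for matrices, and logarithms are binary.

**PROBLEM 1 (Variance).** *Maintain an estimate of $\sum_i\|x_i-\mu\|^2$, where the sum ranges over the last $N$ elements and $\mu$ is their mean. At each fixed instant, the relative error must be at most $\epsilon$ with probability at least $1-\delta$.*

**Standing assumptions:** $N$ is sufficiently large, $d\le N^{O(1)}$, $\log R\le N^{1/10}$, $0\le\delta\le1/3$, and $N^{-1/10}\le\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0\le 1/100$.

Define
$$L=\log N,\qquad \Lambda=\log NR,\qquad p=\min\{d,\lceil\log(1/\delta)\rceil\},\qquad D=\min\{d,\,p/\epsilon^2\}.$$
For deterministic algorithms, $\delta=0$ and $p=D=d$.

In Section 2 we show that Problem 1 requires
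$$\Omega\left(\frac{L\Lambda}{\epsilon}+\frac{\sqrt{pD\,L\Lambda}}{\epsilon}+D\Lambda\right)\tag{1}$$
bits. In Section 3 we attain (1) with its middle term multiplied by $\sqrt{\log(2\Lambda/L)}$. The upper bound counts working space and random bits. We do not bound the update time.

When $R\le N^{O(1)}$, the extra factor is constant and the second term absorbs the third. The complexity is then
$$\Theta\left(\frac{\log N}{\epsilon}\left(\log N+\min\left\{d,\ \sqrt{d\log\tfrac1\delta},\ \tfrac1\epsilon\log\tfrac1\delta\right\}\right)\right)\text{ bits.}$$

## 2. A LOWER BOUND FOR VARIANCE OVER SLIDING WINDOWS

Consider an algorithm with $S$ bits of memory and free access to a random string. Since $\delta\le\min\{1/3,2^{1-p}\}$, the median of a constant number of copies fails with probability at most $16^{-p}/8$. We assume this failure probability from now on.

We encode random data in a stream prefix of fixed length. A *decoder* receives the random string and the memory state after the prefix. It can simulate any number of continuations from that state.

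**LEMMA 1.** *Let the prefix be determined by independent uniform vectors $u_1,\dots,u_B\in\{\pm1\}^k$. Suppose that, for each $i$, a decoder knowing $u_1,\dots,u_{i-1}$ can guess $u_i$ with at most $3k/8$ errors in expectation. Then $S=\Omega(Bk)$.*

**PROOF.** Let $H_2$ be the binary entropy function. By subadditivity and concavity, the entropy of $u_i$ given the decoder's information is at most $kH_2(3/8)$. The chain rule gives $S\ge(1-H_2(3/8))Bk$. □

**LEMMA 2.** *Let $k\ge p$, $\alpha\in\mathbb R$, and $v\in\mathbb R^k$ with all $|v_j|\ge1/2$. Suppose that the decoder can evaluate a random function $f$ such that, for each $y\in\{\pm1\}^k$,*
$$|f(y)-\alpha-\langle v,y\rangle|\le\sqrt{pk}/50\tag{2}$$
*with probability at least $1-16^{-p}/8$. Then, without knowing $\alpha$, it can guess the signs of $v$ with at most $3k/8$ errors in expectation.*

**PROOF.** Say that a pair $(\alpha',v')$ with all $|v'_j|\ge1/2$ *fits* if it violates (2) for less than a $16^{-p}/2$ fraction of the vectors $y$. The decoder outputs the signs of any fitting pair, if one exists. By Markov's inequality the true pair fits with probability at least $3/4$. It suffices to show that the signs of two fitting pairs differ in fewer than $k/8$ places.

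Suppose that the signs of fitting pairs $(\alpha,v)$ and $(\alpha',v')$ differ in $h\ge k/8$ places. Put $g=\min\{p,h\}\ge p/8$. Partition the $k$ coordinates into $g$ groups, each containing at least $h/(2g)$ of these places.

For uniform $y$, the contribution $W$ of one group to $\langle v-v',y\rangle$ is symmetric. It satisfies $\mathbb EW^2\ge h/(2g)$ and $\mathbb EW^4\le3(\mathbb EW^2)^2$. By the Paley–Zygmund inequality, it has a prescribed sign and magnitude at least $\sqrt{h/(8g)}$ with probability at least $3/32$. Prescribe the sign of $\alpha-\alpha'$ in every group, taking it positive if $\alpha=\alpha'$. By independence, with probability at least $16^{-p}$,
$$|\alpha-\alpha'+\langle v-v',y\rangle|\ge\sqrt{gh/8}>\sqrt{pk}/23.$$
For each such $y$, one of the pairs violates (2). They cannot both fit. □

Let $c>0$ be a sufficiently small absolute constant, and take $\epsilon_0\le c$. Set
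$$k=\min\{d,\lfloor c^2p/\epsilon^2\rfloor\},\qquad \gamma=\epsilon\sqrt{k/p}.$$
Then $k\ge p$, $k=\Theta(D)$, $\epsilon\le\gamma\le c$, and $\epsilon k=\gamma\sqrt{pk}$. Unused coordinates of the stream are zero.

Two of our three constructions use the following sequences. For an integer $B\le\Lambda/\epsilon$ and $1\le i\le B$, let
$$n_i=\lceil N^{i/(4B)}\rceil,\qquad r_i=\lceil R^{i/B}\rceil,\qquad s_i=\sum_{j\le i}n_j,\qquad E_i=\sum_{j\le i}n_jr_j^2,$$
with $E_0=0$. The standing assumptions give $s_B\le\sqrt N$. Summing geometric series gives
$$\frac{n_i}{s_i}=\Omega(\min\{1,L/B\}),\qquad \frac{n_ir_i^2}{E_i}=\Omega(\min\{1,\Lambda/B\}).\tag{3}$$

**Encoding Directions:** Take $B=\lfloor c\min\{L/\gamma^2,\sqrt{L\Lambda}/\gamma\}\rfloor$. Block $i$ consists of $n_i$ copies of $r_iu_i$. The prefix presents the blocks in the order $B,B-1,\dots,1$.

To decode $u_i$, put $r=\lceil\sqrt{E_i/s_i}\rceil\le R$ and append $N-s_i$ copies of $ry$, where $y\in\{\pm1\}^k$. The window now holds these copies and blocks $1,\dots,i$. Its variance $V=\sum\|x\|^2-\|\sum x\|^2/N$ has the form
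$$V=\alpha_0-\frac{2(N-s_i)r}{N}\sum_{j\le i}n_jr_j\langle u_j,y\rangle,$$
where $\alpha_0$ does not depend on $y$. Using $ry$ as a center shows that $V\le2k(E_i+s_ir^2)\le10kE_i$.

The decoder removes the known terms $j<i$ from the algorithm's estimate and divides by the coefficient of $\langle u_i,y\rangle$. By (3), the magnitude of that coefficient is at least
$$rn_ir_i\ge E_i\sqrt{\frac{n_i}{s_i}\cdot\frac{n_ir_i^2}{E_i}}=E_i\cdot\Omega\left(\sqrt{\min\left\{1,\frac LB,\frac{L\Lambda}{B^2}\right\}}\right)=\Omega\left(\frac{\gamma E_i}{\sqrt c}\right).$$
The result is $\langle u_i,y\rangle$ plus a constant, with error $O(\sqrt c\,\epsilon k/\gamma)=O(\sqrt{c\,pk})$. For small $c$, Lemmas 2 and 1 apply, so
$$S=\Omega\left(k\min\{L/\gamma^2,\sqrt{L\Lambda}/\gamma\}\right).\tag{4}$$

**Encoding Digits:** Take $B=\lfloor\log_4R\rfloor$. The prefix is the single vector $\sum_j4^{B-j}u_j$. To decode $u_i$, append $N-1$ copies of $\sum_{j<i}4^{B-j}u_j+4^{B-i}y$. The variance is a known multiple of $\|v-y\|^2$, where $v=\sum_{j\ge i}4^{i-j}u_j$.

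Each coordinate of $v$ is within $1/3$ of the corresponding coordinate of $u_i$, so $\|v-y\|^2\le6k$. The decoder thus obtains $\langle v,y\rangle$ plus a constant, with error at most $3\epsilon k\le3c\sqrt{pk}$. Lemmas 2 and 1 give
$$S=\Omega(k\lfloor\log_4R\rfloor).\tag{5}$$

**Encoding Timestamps:** Take $B=\lfloor c\Lambda/\epsilon\rfloor$ and use one coordinate. By (3), $n_ir_i^2\ge10\epsilon E_i$. Let $b=\lfloor L/4\rfloor$. Block $i$ consists of $2^b$ cells of length $n_i$. A uniformly chosen cell, numbered $o_i$, is filled with the value $r_i$, and the others are zero. The blocks arrive in the order $B,\dots,1$, and their total length is at most $N^{3/4}$.

By appending zeros, the decoder can make the window start at any cell $o$ of block $i$. The sum of squares in the window is $E_i$ if $o_i\ge o$, and is $E_{i-1}\le(1-10\epsilon)E_i$ otherwise. At most $\sqrt N$ elements are nonzero. By Cauchy–Schwarz, the variance therefore lies between $1-N^{-1/2}$ and $1$ times the sum of squares.

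The estimate thus decides whether $o_i\ge o$. One such comparison recovers any bit of $o_i$ from its more significant bits. Applying Lemma 1 to these $Bb$ single bits gives
$$S=\Omega(L\Lambda/\epsilon).\tag{6}$$

**THEOREM 1.** *Under the standing assumptions, every algorithm for Problem 1 uses $\Omega(L\Lambda/\epsilon+\sqrt{pDL\Lambda}/\epsilon+D\Lambda)$ bits.*

**PROOF.** The first term is (6). Bound (4) is always $\Omega(kL)$, and together with (5) this gives the third term, $\Omega(k\Lambda)$. The second term is $\Theta(k\sqrt{L\Lambda}/\gamma)$. It follows from (4) unless $L/\gamma^2<\sqrt{L\Lambda}/\gamma$. In that case $\sqrt{L\Lambda}/\gamma<\Lambda$, and it follows from the third term. □

## 3. MAINTAINING THE VARIANCE OF VECTORS

We start a new copy of the algorithm every $N$ arrivals and discard each copy after $2N$ arrivals. It therefore suffices to estimate the variance of suffixes of a stream of length at most $2N$. We obtain relative error $O(\epsilon)$, after which $\epsilon$ can be divided by a constant.

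### 3.1 A Deterministic Algorithm

Since the algorithm will also be applied to projections, we describe it for any stream $z_1,z_2,\dots$ in $\mathbb Z^m$ with $m\le N^{O(1)}$ and $O(\Lambda)$-bit coordinates. Let $P_t=z_1+\dots+z_t$. Write $\mu(a,t)$ and $V(a,t)$ for the mean and variance of $z_{a+1},\dots,z_t$. Summing Lemmas 3 and 1 of [3] over coordinates gives, for any vector $w$ and any $a<b<t$,
$$\sum_{a<i\le t}\|z_i-w\|^2=V(a,t)+(t-a)\|\mu(a,t)-w\|^2,\tag{7}$$
$$V(a,t)=V(a,b)+V(b,t)+\frac{(b-a)(t-b)}{t-a}\|\mu(a,b)-\mu(b,t)\|^2.\tag{8}$$
Variance is thus monotone under inclusion, and its nonzero values lie in $[\frac12,2^{O(\Lambda)}]$. A special case of (8) is Welford's update:
$$V(a,t+1)=V(a,t)+\frac{\|nz_{t+1}-P_t+P_a\|^2}{n(n+1)},\qquad n=t-a.\tag{9}$$
We keep the current sum $P_t$ exactly and run (9) with an approximation to $P_a$.

**Tolerance:** The permitted squared error in $P_a$ at time $t$ is proportional to a quantity $T(a,t)$. Let $\lambda=\lceil\Lambda/L\rceil$ and $\zeta=\sqrt{(1+\ln\lambda)/\lambda}\le1$, and define
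$$\Phi(a,t)=\sum_{u=a}^{t-1}(t-u)^\lambda V(u,t),\qquad U(a,t)=\frac{\Phi(a,t)}{(t-a)^\lambda},\qquad T(a,t)=\min\Big\{1,\frac{t-a}\lambda\Big\}U(a,t).$$
Both $U$ and $T$ are nondecreasing in $t$, so lost precision is never needed again. The function $\Phi$ is nonincreasing in $a$, and its nonzero values lie in $[\frac12,2^{O(\Lambda)}]$. The next lemma controls the accumulation of errors.

**LEMMA 3.** *For all $a<t$,*
$$\sum_{n=1}^{t-a-1}\frac{T(a,a+n)}{n(n+1)}\le2\zeta^2\,V(a,t).$$

**PROOF.** Put $w_i=\|z_{a+i}-\mu(a,t)\|^2$, so that $\sum_iw_i=V(a,t)$. By (7), $V(a+j,a+n)\le\sum_{j<i\le n}w_i$. The weights $((n-j)/n)^\lambda$ that define $U(a,a+n)$ are at most 1, and their sum is at most $1+n/\lambda$. Hence
$$T(a,a+n)\le\sum_{i\le n}w_i\min\{i,2n/\lambda\}.$$
The total coefficient of $w_i$ is at most
$$\frac2\lambda\sum_{n=i}^{\lambda i-1}\frac1{n+1}+\sum_{n\ge\lambda i}\frac i{n(n+1)}\le\frac{2\ln\lambda+1}\lambda\le2\zeta^2.\qquad\square$$

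We also need the fact, underlying [14], that a short interval with a small contribution keeps a small contribution.

**LEMMA 4.** *If $a<b<t\le t'$ and $\ell=b-a\le t-b$, then*
$$V(a,t')-V(b,t')\le4\big(V(a,t)-V(b,t)\big)+\frac{2\ell}{t-b}V(b,t').$$

**PROOF.** Use $w=\mu(b,t')$ as a center. By (7), the left side is at most
$$V(a,b)+\ell\|\mu(a,b)-w\|^2\le V(a,b)+2\ell\|\mu(a,b)-\mu(b,t)\|^2+2\ell\|\mu(b,t)-w\|^2.$$
By (8), the first two terms on the right total at most $4(V(a,t)-V(b,t))$. By (7), $(t-b)\|\mu(b,t)-w\|^2\le V(b,t')$. □

**Data Structure:** Let $\rho=\min\{1,100\epsilon/\zeta\}$, and let $\theta\le1$ be a small positive constant. The constants hidden in our error bounds do not depend on $\theta$, although those in the memory bounds may. At time $t$ we keep two subsets of $\{0,\dots,t-1\}$, each containing $0$ and $t-1$.

The first is the set of *checkpoints*. A checkpoint $a$ holds a number $Z_a$ that estimates $V(a,t)$. For any $u<t$, let $\hat V(u)=Z_b$, where $b$ is the first checkpoint with $b\ge u$. Define $\hat U$ and $\hat T$ by using $\hat V$ in place of $V$.

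The second is the set of *boundaries*. The interval between two consecutive boundaries is a *bucket*. A boundary $b$ has a *width* $h_b$, which is a power of two, and holds the vector
$$Q_b=\lfloor(P_b+\omega)/h_b\rfloor.$$
Here $\omega\in\{0,\dots,H-1\}^m$ is an offset, and $H=2^{O(\Lambda)}$ is a power of two exceeding every possible width. When $h_b$ doubles, the new $Q_b$ is $\lfloor Q_b/2\rfloor$.

We approximate $P_b$ by $\tilde P_b=h_bQ_b+\frac{h_b-1}2\mathbf 1-\omega$. Each coordinate has error at most $(h_b-1)/2$, and the error has mean zero if $\omega$ is uniform. For $a$ inside a bucket, $\tilde P_a$ is defined by linear interpolation between the two ends. A second offset $\omega'$ gives a second approximation $\tilde P'_a$. We call these stored vectors the *table*. In this subsection both offsets can be zero.

---

**Algorithm 1 (Insert):** $z_{t+1}$ is the new element.

1. For each checkpoint $a$, with $n=t-a$, add to $Z_a$ the quantity
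$$\langle nz_{t+1}-P_t+\tilde P_a,\ nz_{t+1}-P_t+\tilde P'_a\rangle\big/\big(n(n+1)\big).$$
2. Make $t$ a checkpoint with $Z_t=0$ and a boundary with $h_t=1$. Increment $t$.
3. While three consecutive checkpoints $a<b<c$ satisfy $c-a\le\epsilon(t-c)$ and $Z_a\le(1+\epsilon)Z_c$, delete the oldest such $b$.
4. While three consecutive boundaries $a<b<c$ satisfy all of
$$c-a\le\frac{t-c}{2\lambda},\qquad \hat V(a)\le(1+\rho)\hat V(c),\qquad (c-a)\hat V(c)\le\theta^2\rho\,\hat U(c),$$
delete the oldest such $b$.
5. For each boundary $b$, double $h_b$ as long as $2h_b\le\theta\rho\sqrt{\hat T(b)/m}$.

---

The algorithm maintains three invariants.

**INVARIANT 1.** *For every checkpoint $a$, $|Z_a-V(a,t)|\le\frac\epsilon8V(a,t)$.*

**INVARIANT 2.** *Every bucket $[a,b]$ with $b-a\ge2$ has the following properties.*

*(i) $b-a\le(t-b)/(2\lambda)$.*

*(ii) Each of $V(u,t)$ and $U(u,t)$ varies by at most a constant factor over $u\in[a,b]$.*

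*(iii) $(b-a)V(a,b)=O(\theta^2\rho^2U(b,t))$.*

**INVARIANT 3.** *For every boundary $b$, $h_b-1=O(\theta\rho\sqrt{T(b,t)/m})$ and $h_b=\Omega(\theta\rho\sqrt{T(b,t)/m})$.*

**LEMMA 5.** *Let $100\epsilon\le\rho\le1$, and suppose that Invariant 1 has held up to the present time. Then $\hat V$ has relative error at most $11\epsilon$, and Invariants 2 and 3 hold. There are $O(\Lambda/\epsilon)$ checkpoints and $O(\Lambda/\rho)$ boundaries.*

**PROOF.** We use the following fact. Suppose that $\hat x,\hat y$ estimate $x,y\ge0$ with relative error at most $\beta/8$, where $\beta\le1$. If $\hat x\le(1+\beta)\hat y$, then $x\le(1+2\beta)y$. Otherwise $x>(1+\beta/2)y$.

When Step 3 makes $a$ and $c$ consecutive at time $t$, we have $V(a,t)\le(1+2\epsilon)V(c,t)$. By Lemma 4, at all times $t'\ge t$,
$$V(a,t')\le(1+10\epsilon)V(c,t').\tag{10}$$
Hence $\hat V$, $\hat U$, and $\hat T$ have relative error at most $11\epsilon\le\rho/8$. Invariant 3 follows because $T$ is nondecreasing in time. Across any three consecutive surviving checkpoints, either $t-u$ or $V(u,t)$ changes by a factor exceeding $1+\epsilon/2$. This bounds their number.

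Now suppose that Step 4 creates a bucket $[a,c]$ of length $\ell$ at time $t$, and let $t'\ge t$. Property (i) persists. The other two tests and (8) give
$$V(a,c)\le V(a,t)-V(c,t)\le2\rho V(c,t),\qquad \ell V(c,t)\le2\theta^2\rho\,U(c,t).$$
These imply (iii) at time $t'$, since $U$ is nondecreasing in time.

For (ii), Lemma 4 gives $V(a,t')\le10V(c,t')$. Applied to the pair $c<c+\ell$, it also gives
$$V(c,t')\le4V(c,t)+3V(c+\ell,t').$$
By (i), the first $\ell$ weights in $U(c,t')$ are at least $1/2$, so $\ell V(c+\ell,t')\le2U(c,t')$. It follows that $\ell V(c,t')\le14U(c,t')$, and therefore
$$U(a,t')\le U(c,t')+\ell V(a,t')\le141\,U(c,t').$$
For $u\in[a,c]$, property (i) and the monotonicity of $\Phi$ give $U(c,t')/2\le U(u,t')\le2U(a,t')$. This proves (ii).

Finally, three consecutive surviving boundaries $a<b<c$ fail one of the three tests. According to which test fails,
$$t-a>\Big(1+\frac1{2\lambda}\Big)(t-c),\quad\text{or}\quad V(a,t)>\Big(1+\frac\rho2\Big)V(c,t),\quad\text{or}\quad \Phi(a,t)>\Big(1+\frac{\theta^2\rho}2\Big)\Phi(c,t).$$
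All three quantities are monotone, so there are $O(\lambda L+\Lambda/\rho)=O(\Lambda/\rho)$ boundaries. □

**Estimation:** Fix a checkpoint $a$ and a time $t$, and write $V=V(a,t)$. Let $X$ be the matrix with columns
$$\frac{nz_{a+n+1}-P_{a+n}+P_a}{\sqrt{n(n+1)}},\qquad 1\le n<t-a.$$
By (9), $\|X\|^2=V$. Obtain $\bar X$ by replacing $P_a$ in column $n$ with the interpolation of the *exact* prefix sums at the boundaries present at time $a+n$. In exact arithmetic, Step 1 computes
$$Z_a=\langle\bar X+E,\bar X+E'\rangle,$$
where $E$ and $E'$ contain the rounding errors for the two offsets. For later use, we allow Invariants 2 and 3 to have different parameters.

**LEMMA 6.** *Suppose that, before time $t$, the boundaries used for interpolation satisfy Invariant 2 with parameter $\rho'\le1$. Then $\|\bar X-X\|=O(\theta\rho'\zeta\sqrt V)$. If their widths also satisfy Invariant 3 with parameter $\rho\le1$, then*
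$$\big|Z_a-\|\bar X\|^2\big|=O(\theta\rho\zeta V).$$
*Suppose further that the offsets are uniform, and independent of each other and of the boundaries and widths. Then for any $r\ge1$ this error is $O(\rho\zeta V\sqrt{r/m})$ with probability at least $1-2^{-r}$.*

**PROOF.** Suppose that at time $s$ the position $a$ lies strictly inside a bucket $[b,b']$. The interpolation error is $\|\sum_{b<i\le a}(z_i-\mu(b,b'))\|$. By Cauchy–Schwarz, its square is at most $(b'-b)V(b,b')$. Property (i) implies $T=U$ throughout the bucket, so (ii) and (iii) bound this square by $O(\theta^2\rho'^2T(a,s))$.

The rounding error at $a$ is a convex combination of those at $b$ and $b'$. By (ii) and Invariant 3, it is $O(\theta\rho\sqrt{T(a,s)/m})$ in each coordinate. Both bounds also hold when $a$ is itself a boundary. Lemma 3 now gives the first claim. It also shows that every row of $E$ and $E'$ has norm at most some $\beta=O(\theta\rho\zeta\sqrt{V/m})$.

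Row $i$ contributes
$$W_i=\langle\bar X_i,E_i+E'_i\rangle+\langle E_i,E'_i\rangle$$
to $Z_a-\|\bar X\|^2$, and $|W_i|\le\beta_i:=2\beta\|\bar X_i\|+\beta^2$. Since $\|\bar X\|^2$ and $m\beta^2$ are $O(V)$, we have $\sum_i\beta_i^2=O(\beta^2V)$. Cauchy–Schwarz gives the second claim.

The variable $W_i$ depends only on $\omega_i$ and $\omega'_i$. With random offsets, the $W_i$ are thus independent, and each has mean zero. Hoeffding's inequality gives the third claim. □

**LEMMA 7.** *A table with $O(\Lambda/\rho)$ boundaries that satisfies Invariants 2 and 3, where $\epsilon\le\rho\le1$, can be stored and updated in $O((m+L)\Lambda/\rho)$ bits.*

**PROOF.** Each position and each exponent $\log h_b$ takes $O(L)$ bits. Store $P_t$, the offsets, and $Q_{t-1}$ explicitly, in $O(m\Lambda)$ bits. Code the other vectors from newest to oldest, treating the two offsets alike.

For a bucket $[a,b]$ of length $\ell$, note that $\ell\le t-b$, and predict $P_a$ by
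$$\Pi=\tilde P_b-\ell\,(P_t-\tilde P_b)/(t-b).$$
Store the residual $\kappa=Q_a-\lfloor(\Pi+\omega)/h_a\rfloor$, using $O(\log(2+|\kappa_i|))$ bits for coordinate $i$.

We omit the argument $t$ below and put $\Delta=V(a)-V(b)$. By (8) and Invariant 3,
$$\|P_a-\Pi\|\le\ell\|\mu(a,b)-\mu(b,t)\|+2\|\tilde P_b-P_b\|\le\sqrt{2\ell\Delta}+O(\rho\sqrt{T(b)}).$$
Also $\|\kappa\|\le\|P_a-\Pi\|/h_a+\sqrt m$. If $V(a)=0$, then $\kappa=0$. Otherwise there are two cases.

*Case 1 ($t-b<\lambda$):* Here $\ell=1$, $T(b)\le2V(a)$, and $T(a)\ge V(a)/\lambda$. Thus $\|\kappa\|=O(\sqrt{m\lambda}/\rho)\le N^{O(1)}$. There are at most $\lambda$ such buckets, so they take $O(\lambda mL)=O(m\Lambda)$ bits.

*Case 2 ($t-b\ge\lambda$):* Here $T=U$ at both ends. Moreover $\ell\le(t-b)/\lambda$, so $U(b)\le3U(a)$. The length of the code is
$$O(m+\sqrt m\,\|\kappa\|)=O\left(m+\frac m\rho\sqrt{\frac{\ell\Delta}{U(a)}}\right).$$
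We have $\Phi(a)-\Phi(b)=\Omega(\ell(t-a)^\lambda V(a))$. This is immediate if $\ell=1$, and otherwise follows from (i) and (ii). Therefore
$$\sqrt{\frac{\ell\Delta}{U(a)}}\le\frac\Delta{V(a)}+\frac{\ell V(a)}{U(a)}=O\left(\frac{V(a)-V(b)}{V(a)}+\frac{\Phi(a)-\Phi(b)}{\Phi(a)}\right).$$
At most one such bucket has $V(b)=\Phi(b)=0$. For the others, the inequality $1-x\le\ln(1/x)$ makes the sum telescope to $O(\Lambda)$. This proves the size bound.

An update decodes the old table in order while writing the new one. It holds only a constant number of uncompressed vectors at a time. □

It remains to store the numbers $Z_a$. We round each increment to a multiple of $2^{-\lceil4L\rceil}$ and keep the leading $\lceil4L\rceil$ bits of the sum, together with an exponent. This takes $O(L)$ bits. If all exact partial sums are $O(LV)$, the added error is $O(N^{-3}LV)=o(\epsilon V)$. Here we use that either $V\ge1/2$ or all increments vanish.

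**THEOREM 2.** *Under the standing assumptions, a deterministic algorithm solves Problem 1 using*
$$O\left(\frac{L\Lambda}\epsilon+\frac d\epsilon\sqrt{L\Lambda\log(2\Lambda/L)}+d\Lambda\right)\text{ bits.}$$

**PROOF.** We prove Invariant 1 by induction on time. If it holds before time $t$, then Lemma 5 supplies the hypotheses of Lemma 6. Since $\rho\zeta\le100\epsilon$, every $Z_a$ has relative error $O(\theta\epsilon)+o(\epsilon)$ at time $t$. We fix $\theta$ so that this is at most $\epsilon/8$.

The answer $\hat V(t-N)$ has relative error at most $11\epsilon$. By Lemmas 5 and 7, the memory is $O(L\Lambda/\epsilon+m\Lambda+m\Lambda\zeta/\epsilon)$. Take $m=d$ and note that $\Lambda\zeta=O(\sqrt{L\Lambda\log(2\Lambda/L)})$. □

### 3.2 Reducing the Dependence on the Dimension

If $p=d$, Theorem 2 already gives the desired bound. Assume $p<d$, so that $2^{-p}\le\delta$. We keep high-dimensional vectors at a few boundaries, and correct the resulting estimate with lower-dimensional vectors at more closely spaced boundaries. The following lemma is standard [1, 6].

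**LEMMA 8.** *Let $r\le m$ be positive integers, and let $G$ be an $m\times d$ matrix of $4r$-wise independent uniform signs. For fixed matrices $X,Y$ of the same shape with $d$ rows, with probability at least $1-2^{-r}$,*
$$\big|\langle GX,GY\rangle/m-\langle X,Y\rangle\big|=O(\sqrt{r/m})\,\|X\|\,\|Y\|.$$

**PROOF.** For fully independent signs and a unit vector $v$, the quantity $\|Gv\|^2/m-1$ is an average of $m$ independent centered variables of bounded subexponential norm. By Bernstein's inequality its $L_{2r}$ norm is $O(\sqrt{r/m})$. This moment is unchanged under $4r$-wise independence. Minkowski's inequality extends the bound from vectors to matrices. Normalize $X$ and $Y$, apply the bound to $X\pm Y$, and use Markov's inequality. □

**Projections:** Let $J=\lfloor\log\sqrt{D/p}\rfloor$ and $q=C(p+\lceil4L\rceil)$ for a large integer constant $C$. For $0\le j\le J$, set
$$\eta_j=2^j\epsilon\le1,\qquad \rho_j=\min\{1,100\eta_j/\zeta\},\qquad m_j=\lceil3^{j-J}D\rceil+q.$$
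Choose independent sign matrices $G_*$ with $q$ rows and $G_j$ with $m_j$ rows, each with $4q$-wise independent entries. Each has a seed of $O(qL)$ bits. Their *scales* are $\sigma_*=q$ and $\sigma_j=m_j$. There is one exception: if $D=d$, then $G_J$ is the identity, with $m_J=d$ and $\sigma_J=1$.

Call a matrix $G$ of scale $\sigma$ *faithful* if replacing the input stream $x$ by $Gx$ multiplies every difference $V(u,t)-V(u+1,t)$ by a factor in $[\sigma/2,3\sigma/2]$. The same then holds for all $V(a,t)$ and all $V(a,t)-V(b,t)$. By (8), faithfulness concerns the squared norms of at most $4N^2$ fixed vectors. Lemma 8 with $r=p+\lceil4L\rceil$ shows that all $J+2$ matrices are faithful except with probability $2^{-p-1}$.

**Data Structure:** Run Algorithm 1 with zero offsets on $G_*x$. We call this run the *guide*. For each $j$, maintain a boundary set $A_j$ by Steps 2 and 4, using the guide's estimates and the parameter $\rho_j$. Let $B_j=A_j\cup\dots\cup A_J$.

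Equal parameters produce equal sets, and the parameters double until they reach 1. Hence $|B_j|=O(\Lambda/\rho_j)$. Up to its constants, Invariant 2 is preserved when buckets are subdivided. It is also preserved when all interval variances are rescaled by factors within a constant of one another. Thus, when the matrices are faithful, $B_j$ satisfies Invariant 2 with parameter $\rho_j$ for $x$ and for all its projections.

Table $j$ stores the prefix sums of $G_jx$ at the boundaries $B_j$, with its own independent uniform offsets. Its widths are set by Step 5, with parameter $\rho_j$ and with the guide's $\hat T$ multiplied by $\sigma_j/\sigma_*$. Faithfulness gives Invariant 3. All boundaries and widths are determined by the guide.

For a checkpoint $a$ of the guide and $i\in\{j,j+1\}$, let $Z_a^{j,i}$ be the sum that Step 1 would accumulate from table $j$ when interpolating in $B_i\subseteq B_j$. We accumulate only the combination
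$$Y_a=\frac{Z_a^{J,J}}{\sigma_J}+\sum_{j<J}\frac{Z_a^{j,j}-Z_a^{j,j+1}}{\sigma_j}.$$
For faithful matrices, Lemma 6 bounds its partial sums by $O((J+1)V(a,t))$. As before, $O(L)$ bits suffice to store it.

**Estimation:** At time $t$, report $Y_a$ for the first checkpoint $a\ge t-N$.

**THEOREM 3.** *Under the standing assumptions, Problem 1 can be solved using*
$$O\left(\frac{L\Lambda}\epsilon+\frac{\sqrt{pD\,L\Lambda\log(2\Lambda/L)}}\epsilon+D\Lambda\right)\text{ bits.}$$
*For $R\le N^{O(1)}$ this matches Theorem 1 up to a constant factor.*

**PROOF.** Fix $t$ and condition on a faithful $G_*$. This fixes the checkpoint $a$, all boundaries, and all widths. Write $V=V(a,t)$ for the input stream. Inequality (10) holds for the guide, and faithfulness preserves differences, so $V(t-N,t)-V=O(\epsilon V)$.

Let $\bar X_j$ now denote the whole matrix $\bar X$ of Lemma 6 for the input stream and the boundaries $B_j$. Then $\|\bar X_j-X\|=O(\eta_j\sqrt V)$. In particular,
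$$(1\pm O(\epsilon))V=\|\bar X_0\|^2=\|\bar X_J\|^2+\sum_{j<J}\big(\|\bar X_j\|^2-\|\bar X_{j+1}\|^2\big).\tag{11}$$
We compare $Y_a$ with (11) term by term. By linearity, the interpolated matrices for $G_jx$ are $G_j\bar X_i$. Put $p_j=p+4+J-j\le q$.

First consider rounding. Given faithful matrices, Lemma 6 shows that $Z_a^{j,i}/\sigma_j$ differs from $\|G_j\bar X_i\|^2/\sigma_j$ by $O(\eta_j\sqrt{p_j/m_j}\,V)$, except with probability $2^{-p_j}$.

Next consider projection. For $j<J$, the $j$th difference in (11) equals
$$\langle\bar X_j-\bar X_{j+1},\ \bar X_j+\bar X_{j+1}\rangle.$$
The two factors have norms $O(\eta_j\sqrt V)$ and $O(\sqrt V)$, and they do not depend on $G_j$. By Lemma 8, the projection error is also $O(\eta_j\sqrt{p_j/m_j}\,V)$, except with probability $2^{-p_j}$. The same bound holds for $j=J$, since either $G_J$ is the identity, or $D=p/\epsilon^2$ and $\eta_J>1/2$.

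Since $m_j\ge3^{j-J}D$ and $2^J\le\sqrt{D/p}$, the total relative error from these terms is of order
$$\sum_{j=0}^J\eta_j\sqrt{\frac{p_j}{m_j}}\le\epsilon\sum_{i\ge0}\Big(\frac{\sqrt3}2\Big)^i\sqrt{5+i}=O(\epsilon).$$
The total failure probability is at most $2^{-p-1}+3\sum_j2^{-p_j}<2^{-p}\le\delta$.

For faithful matrices, Lemma 7 bounds the size of all tables by a constant times
$$\sum_j(m_j+L)\Big(\Lambda+\frac{\Lambda\zeta}{\eta_j}\Big).$$
We have $p(J+1)\le p4^J\le D$ and $J+1=O(1/\epsilon)$. Summing geometric series therefore gives
$$\sum_j(m_j+L)=O\Big(D+\frac L\epsilon\Big),\qquad \sum_j\frac{m_j+L}{\eta_j}=O\Big(\frac{\sqrt{pD}+L}\epsilon\Big).$$
The tables thus take $O(L\Lambda/\epsilon+\sqrt{pD}\,\Lambda\zeta/\epsilon+D\Lambda)$ bits, which is the stated bound. The guide takes $O(L\Lambda/\epsilon+q\Lambda+q\Lambda\zeta/\epsilon)$ bits, the numbers $Y_a$ take $O(L\Lambda/\epsilon)$, and the seeds take $O(qL/\epsilon)$. All of these fit because $q=O(p+L)$ and $p\le D$.

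A copy that would exceed the memory bound stops and reports zero from then on. This can happen only if some matrix is unfaithful, an event we have already counted. □

## 4. CONCLUSIONS AND OPEN PROBLEMS

For polynomially bounded data, and within our standing assumptions, we have determined up to a constant factor the memory needed for variance over sliding windows. With constant failure probability, the exponent of $1/\epsilon$ rises from 1 to 2 as the dimension rises from 1 to $1/\epsilon^2$. Deterministic algorithms pay linearly for the dimension.

For superpolynomial $R$, a factor $\sqrt{\log(2\Lambda/L)}$ remains between the middle terms of our bounds. It comes entirely from Lemma 3, and we leave open whether another rounding schedule removes it. Our algorithms also rewrite their tables after each arrival. It remains open whether the same memory bounds can be achieved with update time close to the time needed to read an element.
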